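# WHAT A MINIMAX OPTIMIZER CAN LEARN FROM SOLVED PROBLEMS: A RATE–DISTORTION LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A safeguard makes a learned minimax optimizer converge on every convex-concave problem. The rate it certifies, however, is at best that of the analytical fallback: $O(LR/\varepsilon)$ gradient queries for residual $\varepsilon$, with Lipschitz constant $L$ and initial distance $R$. This paper determines how much faster an optimizer can become by learning the distribution of the solutions. We first present *Prior-L2O*, which replaces the anchor point of the safeguard by a log-concave distribution $\mu$. On every problem with saddle point $u^*$, and simultaneously for all $r>0$, it needs $O(1+\log(1/\mu(B(u^*,r)))+Lr/\varepsilon)$ queries. On any distribution of problems, a Gaussian $\mu$ then achieves an expected cost of order $Q\asymp1+\inf_D\{\mathsf R(D)+L\sqrt D/\varepsilon\}$, where $\mathsf R$ is the Gaussian rate–distortion function of the solution covariance. We next show that $O(Q)$ solved examples suffice to reach this cost with any fixed confidence, and that a distribution shift adds a term linear in the Wasserstein distance. Finally, for every Gaussian solution law with equally many min and max variables, we prove a lower bound against all randomized optimizers, however trained. It matches $Q$ up to a factor $\log 2Q$. If the covariance eigenvalues decay like $i^{-1-2\beta}$, it matches up to a constant, and the optimal cost is $\Theta(\varepsilon^{-1/(1+\beta)})$.

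## 1 INTRODUCTION

Robust learning, constrained control and equilibrium computation often require solving many related minimax problems. We consider $\min_x\max_yf(x,y)$ for a differentiable convex-concave function $f:\mathbb R^m\times\mathbb R^n\to\mathbb R$, and write $u=(x,y)\in\mathbb R^d$. The operator $F=(\nabla_xf,-\nabla_yf)$ is monotone, and its zeros are the saddle points. We assume that $F$ is $L$-Lipschitz and has a zero $u^*$. The goal is a point with

$$\|F(u)\|\le\varepsilon. \tag{1}$$

Anchored methods reach (1) with $O(1+LR/\varepsilon)$ queries from a start at distance $R$ from $u^*$. In high dimension this is optimal in the worst case (Yoon & Ryu, 2021).

*Learning to optimize* (**L2O**) tries to beat such worst-case bounds by training on earlier instances. Shen et al. (2021) introduced L2O for minimax problems and asked how strong, and how generalizable, a learned solver can be. Their Twin-L2O model was fast on its training distribution and could diverge outside it. They restored convergence on convex-concave problems with a safeguard that falls back on Halpern's iteration. The resulting bound does not improve with training, which leaves a basic question: *how many queries can learning provably save, and how much of the saving survives on unseen problems?*

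We answer this question for optimizers that learn where the solutions lie. Three difficulties arise. First, the solutions may vary widely in a few directions and slightly in very many. Cutting planes suit the former and anchored methods the latter, but nesting the two multiplies their costs. Second, a monotone operator can be almost flat, so the optimizer cannot simply locate $u^*$ and restart nearby. Third, a lower bound must hold against an optimizer trained on the hard distribution itself. It must also use a prescribed solution law, whose effective dimension may be comparable to the number of queries.

**Contribution:** We propose *Prior-L2O*, a safeguarded solver whose anchor is a distribution. With $O(N)$ queries it attains the Halpern guarantee for any radius $r$ such that the ball $B(u^*,r)$ has prior mass at least $e^{-N}$ (Theorem 3.1).

We then show that its cost on a distribution of problems is bounded by a rate–distortion quantity $Q$, which depends only on $L/\varepsilon$ and the covariance spectrum of the solutions. The prior can be fitted from $O(Q)$ solved examples in any dimension, and the objective family may change arbitrarily at test time (Theorem 3.2).

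Lastly, we prove that $Q$ is the optimal cost up to a logarithm of itself, and up to a constant for polynomially decaying spectra (Theorem 4.1). For these spectra, learning improves the exponent of the convergence rate on general nonlinear problems, and we identify the best possible exponent.

## 2 RELATED WORK

### 2.1 Minimax Optimization

Diakonikolas (2020) applied the iteration of Halpern (1967) to monotone inclusions. Yoon & Ryu (2021) and Lee & Kim (2021) obtained the optimal residual $O(LR/N)$ after $N$ gradient queries, and Park & Ryu (2022) found the exact complexity for resolvent queries. These results describe the unknown solution by a Euclidean ball.

Several recent papers combine first-order steps with cutting planes. Fomin & Gasnikov (2026) treat saddle problems in which one player has few variables. Obozov & Gasnikov (2026) determine the complexity of convex minimization for a ball in every dimension. The closest algorithm to ours is that of Loginov et al. (2026). They take extragradient cuts from Steiner points and obtain a gap of $\widetilde O(LR^2/N^2)$ on an $\ell_1$ ball, with a matching lower bound for deterministic methods. We use the same kind of cut. Our centers come from a smoothed prior, our guarantee concerns the residual, and our rates range continuously from $1/N$ to linear convergence.

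Lower bounds for randomized methods on linear problems include Braverman et al. (2020), Dereziński et al. (2026a) and Wu & Fang (2026). Our lower bound must additionally accommodate an arbitrary prescribed solution covariance.

### 2.2 Learning to Optimize

Andrychowicz et al. (2016) trained recurrent networks as optimizers. Heaton et al. (2020), Shen et al. (2021) and Martin & Belgioioso (2026) constrain learned updates so that they converge. Sambharya & Stellato (2025) certify the performance of a given learned optimizer from data.

Another line of work learns the starting point. Sambharya et al. (2024) do so for fixed-point iterations. In a bound of the form $LR/\varepsilon$, this reduces $R$ and leaves the exponent unchanged. Srinivas & Blum (2024) compete with several predicted starts by running them in parallel.

For linear problems, Cockayne et al. (2019) place a Gaussian prior on the solution, and Domingo-Enrich et al. (2021) derive average-case optimal methods for bilinear games from the spectrum of the matrix. We know of no earlier characterization of the complexity of nonlinear minimax problems in terms of their solution law.

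## 3 METHOD

### 3.1 Main Framework: Anchoring to a Learned Prior (Prior-L2O)

A *query* at $u$ returns $f(u)$ and $F(u)$. The *cost* $T$ of a run is the number of queries up to and including the first one that satisfies (1). Other computation is free. Norms are Euclidean unless marked, balls are closed, and $C,c>0$ denote universal constants that may change from line to line.

The learned object is a *log-concave prior* $\mu$, that is, a probability measure with a log-concave density on some affine subspace. Examples are Gaussians, point masses and uniform laws on convex bodies. For $\sigma>0$, let $\mu_\sigma$ be the law of $U+\sigma Z$, with $U\sim\mu$ and $Z\sim\mathcal N(0,I)$ independent. Its density is $(2\pi\sigma^2)^{-d/2}e^{-\varphi_\sigma}$, where

$$\varphi_\sigma(u):=-\log\mathbb E_{U\sim\mu}\exp\Big(-\frac{\|u-U\|^2}{2\sigma^2}\Big). \tag{2}$$

For an operator $G$ and an anchor $a=u_0$, we use the anchored extragradient steps of Lee & Kim (2021):

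$$u_{k+1/2}=\frac{a+k\,(u_k-G(u_k))}{k+1},\qquad u_{k+1}=\frac{a+k\,u_k}{k+1}-G(u_{k+1/2}). \tag{3}$$

> **Method 1** Prior-L2O for Convex-Concave Saddle Point Problems
>
> **Input:** prior $\mu$, Lipschitz constant $L$, tolerance $\varepsilon$. **For** $N=1,2,4,\dots$ **do**
>
> 1. *Regularize.* Set $\sigma=\frac{\varepsilon\sqrt N}{16L}$, $\ G=\frac1{2L}F+\frac{\sigma^2}{2N}\nabla\varphi_\sigma$, $\ K=\{u:\varphi_\sigma(u)\le70N\}$ and $\Omega_0=\mathbb R^d$. If $K$ is empty, go to the next $N$.
> 2. *Cut.* For $t=1,\dots,175N$, let $z_t$ be the mean of $\mu_\sigma$ conditioned on $\Omega_{t-1}$, and set
> $$w_t=z_t-G(z_t),\qquad g_t=G(w_t),\qquad\Omega_t=\Omega_{t-1}\cap\{u:\langle g_t,u-z_t\rangle\le0\}.$$
> 3. *Choose the anchor.* Find a probability vector $\theta$ that minimizes $\max_{u\in K}\sum_t\theta_t\langle g_t,w_t-u\rangle$. Set $a=\sum_t\theta_tw_t$.
> 4. *Iterate.* Run $N$ steps of (3). If $\|F(u_N)\|\le\varepsilon$, **return** $u_N$.

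**Rationale of the design** The safeguard of Shen et al. (2021) rests on an energy inequality. For the steps (3), the corresponding inequality is

$$\tfrac k2\|G(u_k)\|^2\le\langle G(u_k),a-u_k\rangle. \tag{4}$$

The usual analysis bounds the right side through the distance from $a$ to a solution. But it is enough that $\langle G(u),a-u\rangle$ be small for all $u$ near $a$, and this can hold far from every solution. Lines 2 and 3 find an anchor for which this quantity is small throughout $K$. The regularizer keeps that anchor deep inside $K$, so the iterates of Line 4 stay in $K$.

Our main safeguarding result is the following.

**Theorem 3.1.** *Let $F$ be monotone and $L$-Lipschitz, let $u^*$ be any zero of $F$, and let $\mu$ be any log-concave prior. Then Method 1 terminates, and*

$$T\le C\inf_{r>0}\Big\{1+\log\frac1{\mu(B(u^*,r))}+\frac{Lr}\varepsilon\Big\}. \tag{5}$$

A point mass gives the optimal Halpern rate. The uniform law on a ball of radius $R$ containing $u^*$ gives the cutting-plane rate $O(1+d\log(1+LR/(d\varepsilon)))$.

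For a general prior, imagine drawing $J$ starting points from $\mu$, and let $r$ be the distance from $u^*$ to the nearest one. By a union bound, $\mu(B(u^*,r))\ge\delta/J$ with probability at least $1-\delta$. Method 1 therefore matches the Halpern guarantee of the best of these starts, at an extra cost of only $O(\log(J/\delta))$ queries.

The theorem holds instance by instance, so $\mu$ may be the output of any network, accurate or not. It also covers the resolvent setting of Shen et al. (2021), including constrained and nonsmooth problems, because $\mathrm{Id}-J_{\alpha\partial f}$ is monotone and $1$-Lipschitz.

The proof is in **Appendix A1**. It draws on the deep extragradient cuts of Loginov et al. (2026) and the accuracy certificates of Nemirovski et al. (2010). Cutting at the mean of a log-concave posterior appears in Gilad-Bachrach et al. (2004), smoothed volumes as potentials in Gollapudi et al. (2021), and regularizers like $\sigma^2\nabla\varphi_\sigma$, the residual of a denoiser, in Romano et al. (2017). We add a dimension-free count of the cuts for a smoothed prior, and the local use of (4).

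### 3.2 Generalizability of Prior-L2O

A *task distribution* is the law of a pair $(f,u^*)$, where $f$ is convex-concave with $L$-Lipschitz $F$ and $u^*$ is one of its saddle points. Its *solution law* is the law of $u^*$. For a covariance matrix $\Sigma$ with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, define

$$Q=Q_\varepsilon(\Sigma):=\min_{s\ge1}\Big\{s+\sum_i\log\Big(1+\frac{L^2\lambda_i}{\varepsilon^2s}\Big)\Big\}. \tag{6}$$

Let $\mathsf R(D)$ be Shannon's rate–distortion function of $\mathcal N(0,\Sigma)$: the information, in nats, needed to describe a sample with mean squared error $D$. Appendix A4 shows that

$$\frac{Q-1}2\le\inf_{D>0}\Big\{\mathsf R(D)+\frac{L\sqrt D}\varepsilon\Big\}\le Q. \tag{7}$$

Thus $Q$ is the cost one would pay if a description of the solution could be bought at one query per nat and then used as a warm start.

**Theorem 3.2.** *Let $\rho$ be any probability law on $\mathbb R^d$ with mean $\bar u$ and covariance $\Sigma$, and let $Q=Q_\varepsilon(\Sigma)$.*

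*(a) With $\mu=\mathcal N(\bar u,\Sigma)$, Method 1 satisfies $\mathbb E\,T\le CQ$ on every task distribution with solution law $\rho$.*

*(b) Let $p_0,\dots,p_M$ be independent samples from $\rho$, with $M\ge1$, and use the prior*

$$\mu=\mathcal N\Big(p_0,\ \frac1M\sum_{i=1}^M(p_i-p_0)(p_i-p_0)^\top\Big).$$

*Draw a test problem independently from any task distribution, with any solution law $\rho'$. Then*

$$\mathbb E\min\{T,M\}\le C\Big(Q+\frac L\varepsilon\,\mathcal W_1(\rho,\rho')\Big), \tag{8}$$

*where $\mathcal W_1$ is the $1$-Wasserstein distance.*

The law $\rho$ need not be log-concave, and the test objectives need not resemble the training objectives. If $\rho'=\rho$ and $M\ge CQ/\delta$, Markov's inequality gives $T\le CQ/\delta$ with probability at least $1-\delta$. Training therefore needs about as many solved examples as a single solve needs queries. The proof, in **Appendix A2**, uses a leave-one-out argument familiar from ridge regression (Mourtada & Rosasco, 2022).

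## 4 OPTIMALITY

### 4.1 A Lower Bound for All Learned Optimizers

An *optimizer* is any measurable, possibly randomized rule that chooses each query from the earlier answers. It may depend on the task distribution in any way. This includes Twin-L2O, and every other architecture that sees the test problem through values and gradients, after unlimited training. Define

$$\tau_k(\Sigma):=\sum_{i>k}\lambda_i,\qquad V=V_\varepsilon(\Sigma):=\min_{k\in\{1,2,\dots\}}\Big\{k+\frac L\varepsilon\sqrt{\tau_k(\Sigma)}\Big\}.$$

**Theorem 4.1.** *For every Gaussian law $\rho=\mathcal N(\bar u,\Sigma)$ on $\mathbb R^n\times\mathbb R^n$ and all $L,\varepsilon>0$, there is a task distribution with solution law $\rho$ on which every optimizer satisfies*

$$\mathbb E\,T\ge c\,\max\Big\{V,\ \frac Q{\log2Q}\Big\}. \tag{9}$$

The proof, in **Appendix A3**, uses two families. The first hides the solution in the kernel of a Gaussian matrix whose law is reweighted by a determinant. We use the conditional Gaussianity of the unqueried block, as in Braverman et al. (2020) and Wu & Fang (2026). The reweighting turns the analysis into a comparison of two minors and avoids logarithmic losses.

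The second family has nested scales, in the tradition of Nemirovsky & Yudin (1983) and Braun et al. (2017). It uses random offsets to control ties, as do Loginov et al. (2026) and Obozov & Gasnikov (2026). We build it around a given solution law and analyze it by counting transcripts.

### 4.2 Comparison with Analytical Optimizers

Table 1 evaluates Theorems 3.2 and 4.1 for three spectra. In each row the solutions lie at root-mean-square distance of order $R$ from their mean. The analytical guarantee, even from the best fixed warm start, is therefore of order $\kappa=LR/\varepsilon$.

**Table 1:** Optimal expected cost on the hardest task distribution with a given solution covariance. Here $m=n$ and $\kappa$ is large. Constants in the second row depend on $\beta>0$.

| Eigenvalues $\lambda_i$ | Dimension | Optimal cost |
|---|---|---|
| $R^2/d$ | $n\ge\kappa$ | $\Theta(\kappa)$ |
| $R^2\,i^{-1-2\beta}$ | $n\ge\kappa^{1/(1+\beta)}$ | $\Theta(\kappa^{1/(1+\beta)})$ |
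| $R^2e^{-i}$ | $n\ge\log\kappa$ | $O(\log^2\kappa)$ and $\Omega(\log^2\kappa/\log\log\kappa)$ |

The first row shows that no training can guarantee a gain when the solutions are isotropic in high dimension. Taking this law as $\rho'$ and a point mass at its mean as $\rho$ shows that the shift term in (8) has the right order. In the second row, the residual attainable with $N$ expected queries improves from $N^{-1}$ to $N^{-1-\beta}$.

The first hard family also answers a question of Loginov et al. (2026), who ask whether their exponent for monotone problems on $\ell_1$ balls is optimal for randomized methods.

**Corollary 4.2.** *Let $N\ge1$, and let each player's feasible set be the $\ell_1$ ball of radius $R$ in dimension $100(N+1)$. There is a distribution of bilinear games with $L$-Lipschitz $F$ on which every randomized method with $N$ queries has expected duality gap at least $cLR^2/N^2$.*

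The calculations for the table and the proof of the corollary are in **Appendix A4**.

## 5 CONCLUSION

A safeguard anchored to a learned distribution converges on every convex-concave problem, and its guarantee improves with training. Its cost is governed by the rate–distortion function of the solution covariance and degrades linearly under distribution shift. Given that covariance, no optimizer can guarantee a cost smaller by more than a logarithmic factor.

**Limitation:** We count queries only. The constants are large, $L$ is assumed known, and the means in Line 2 would have to be approximated in practice, for example by sampling (Bertsimas & Vempala, 2004). We do not know whether the logarithm in (9) can be removed for all spectra. The lower bound concerns the least favorable objectives for a given solution law, and these objectives have non-unique saddle points. On narrower families, learning the curvature may give further gains. Nonconvex problems are not covered.

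## REFERENCES

M. Andrychowicz, M. Denil, S. Gomez, M. W. Hoffman, D. Pfau, T. Schaul, B. Shillingford, and N. de Freitas. Learning to learn by gradient descent by gradient descent. In *NeurIPS*, 2016.

D. Bertsimas and S. Vempala. Solving convex programs by random walks. *Journal of the ACM*, 51(4), 2004.

G. Braun, C. Guzmán, and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63, 2017.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. In *COLT*, 2020.

J. Cockayne, C. J. Oates, I. C. F. Ipsen, and M. Girolami. A Bayesian conjugate gradient method. *Bayesian Analysis*, 14(3), 2019.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

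M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. *arXiv:2602.04842*, 2026a.

M. Dereziński, M. W. Mahoney, R. A. Meyer, and C. Musco. From smoothed analysis to backward error: The power of adaptive perturbations. *arXiv:2611.18545*, 2026b.

J. Diakonikolas. Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities. In *COLT*, 2020.

C. Domingo-Enrich, F. Pedregosa, and D. Scieur. Average-case acceleration for bilinear games and normal matrices. In *ICLR*, 2021.

I. Fomin and A. V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. *arXiv:2609.32441*, 2026.

R. Gilad-Bachrach, A. Navot, and N. Tishby. Bayes and Tukey meet at the center point. In *COLT*, 2004.

S. Gollapudi, G. Guruganesh, K. Kollias, P. Manurangsi, R. Paes Leme, and J. Schneider. Contextual recommendations and low-regret cutting-plane algorithms. In *NeurIPS*, 2021.

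B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the AMS*, 73(6), 1967.

H. Heaton, X. Chen, Z. Wang, and W. Yin. Safeguarded learned convex optimization. *arXiv:2003.01880*, 2020.

S. Lee and D. Kim. Fast extra gradient methods for smooth structured nonconvex-nonconcave minimax problems. In *NeurIPS*, 2021.

T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. *arXiv:2609.32910*, 2026.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

A. Martin and G. Belgioioso. Learning to accelerate Krasnosel'skii–Mann fixed-point iterations with guarantees. *arXiv:2601.07665*, 2026.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360, 2022.

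R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35, 2010.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

M. Obozov and A. Gasnikov. Optimal oracle complexity across all dimensions with quadratic work per iteration. *arXiv:2612.37288*, 2026.

J. Park and E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. In *ICML*, 2022.

A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum*, 34, 1973.

Y. Romano, M. Elad, and P. Milanfar. The little engine that could: Regularization by denoising. *SIAM Journal on Imaging Sciences*, 10(4), 2017.

R. Sambharya, G. Hall, B. Amos, and B. Stellato. Learning to warm-start fixed-point optimization algorithms. *JMLR*, 25(166), 2024.

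R. Sambharya and B. Stellato. Data-driven performance guarantees for classical and learned optimizers. *JMLR*, 26(171), 2025.

J. Shen, X. Chen, H. Heaton, T. Chen, J. Liu, W. Yin, and Z. Wang. Learning a minimax optimizer: A pilot study. In *ICLR*, 2021.

Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *JASA*, 62, 1967.

V. Srinivas and A. Blum. Competitive strategies to use "warm start" algorithms with predictions. *arXiv:2405.03661*, 2024.

W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. *arXiv:2610.02095*, 2026.

T. Yoon and E. K. Ryu. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. In *ICML*, 2021.

## A1 PROOF OF THE SAFEGUARDING RESULT

In Appendices A1–A3 we divide $f$ and $\varepsilon$ by $L$, so that $L=1$. We use three published facts.

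- The density of $\mu_\sigma$ is log-concave (Prékopa, 1973).
- A hyperplane through the mean of a log-concave probability density leaves mass at least $1/e$ on each side. This is Grünbaum's inequality; see Lovász & Vempala (2007, Lemma 5.12).
- For a standard Gaussian vector $Z$ and unit vectors $b_1,\dots,b_k$, we have $\Pr(\max_t|\langle b_t,Z\rangle|\le2)\ge\prod_t\Pr(|\langle b_t,Z\rangle|\le2)\ge0.95^k$ (Šidák, 1967).

The first two facts show that every $\Omega_t$ has positive mass, so Line 2 is well defined.

**Lemma A1.1.** *The function $\varphi=\varphi_\sigma$ is smooth, convex, nonnegative and nonincreasing in $\sigma$. It has compact sublevel sets, and $\nabla^2\varphi\preceq\sigma^{-2}I$. Moreover,*

$$\|\nabla\varphi(u)\|^2\le\frac{2\varphi(u)}{\sigma^2},\qquad\big|\sqrt{\varphi(u)}-\sqrt{\varphi(v)}\big|\le\frac{\|u-v\|}{\sqrt2\,\sigma}, \tag{10}$$

*and every Borel set $S=-S$ satisfies*

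$$\mu_\sigma(u+S)\ge e^{-\varphi(u)}\Pr(\sigma Z\in S). \tag{11}$$

*Proof.* Convexity is Prékopa's theorem. Smoothness, nonnegativity, monotonicity in $\sigma$ and divergence at infinity follow from (2). The function $\|u\|^2/(2\sigma^2)-\varphi(u)$ is the logarithm of a Laplace transform and hence convex, which gives the Hessian bound.

That bound implies $0\le\varphi(u-\sigma^2\nabla\varphi(u))\le\varphi(u)-\frac{\sigma^2}2\|\nabla\varphi(u)\|^2$, the first part of (10). The second part follows by differentiating $\sqrt{\varphi+\eta}$ and letting $\eta\downarrow0$. Finally, $\cosh\ge1$ gives

$$\tfrac12\big(e^{-\varphi(u+h)}+e^{-\varphi(u-h)}\big)\ge e^{-\varphi(u)}e^{-\|h\|^2/(2\sigma^2)}.$$

Integrating over $h\in S$ proves (11). □

**Lemma A1.2.** *Let $G$ be monotone and $1$-Lipschitz, and let $\delta>0$ and $N\ge1$. Suppose that $\langle G(u),a-u\rangle\le\delta$ for all $u\in B(a,6\sqrt{\delta N})$. Then the iterates (3) stay in this ball for $k=0,\dots,N$, and $\|G(u_N)\|\le\sqrt{2\delta/N}$.*

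*Proof.* Write $G_k=G(u_k)$, $H_k=G(u_{k+1/2})$ and $d_k=u_k-a$. We first verify (4), following Lee & Kim (2021). The update gives $(k+1)d_{k+1}=kd_k-(k+1)H_k$, and hence

$$k(k+1)(u_{k+1}-u_k)=-(k+1)d_{k+1}-(k+1)^2H_k=-kd_k-k(k+1)H_k.$$

Monotonicity between $u_k$ and $u_{k+1}$ therefore yields

$$(k+1)\langle G_{k+1},d_{k+1}\rangle+(k+1)^2\langle G_{k+1},H_k\rangle\le k\langle G_k,d_k\rangle+k(k+1)\langle G_k,H_k\rangle.$$

Squaring the Lipschitz bound $\|G_{k+1}-H_k\|\le\|\frac k{k+1}G_k-H_k\|$ yields

$$\tfrac{(k+1)^2}2\|G_{k+1}\|^2-(k+1)^2\langle G_{k+1},H_k\rangle\le\tfrac{k^2}2\|G_k\|^2-k(k+1)\langle G_k,H_k\rangle.$$

Adding the two shows that $\frac{k^2}2\|G_k\|^2+k\langle G_k,d_k\rangle$ is nonincreasing. It vanishes at $k=0$, which proves (4).

We now control the movement. If $G_0\ne0$, the hypothesis at $u=a-\sqrt\delta\,G_0/\|G_0\|$ gives $\sqrt\delta\|G_0\|-\delta\le\delta$. Thus $\|d_1\|=\|G_0\|\le2\sqrt\delta$. Also,

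$$\|H_k\|\le\|G_k\|+\|u_{k+1/2}-u_k\|\le2\|G_k\|+\frac{\|d_k\|}{k+1},$$

so $\|d_{k+1}\|\le\|d_k\|+2\|G_k\|$.

Let $1\le k\le N$, and assume $\|G_j\|\le\sqrt{2\delta/j}$ for $1\le j<k$. By summation and Cauchy–Schwarz,

$$\|d_k\|\le\sqrt\delta\,\big(2+4\sqrt{2(k-1)}\big)\le6\sqrt{\delta k}.$$

The hypothesis thus applies at $u_k$, and (4) gives $\|G_k\|\le\sqrt{2\delta/k}$. This completes the induction. □

*Proof of Theorem 3.1.* Consider a round $N$ in which $\varphi(u^*)\le N$, where $\varphi=\varphi_\sigma$. We show that the cuts produce a certificate (Step 1), that the anchor lies deep inside $K$ (Step 2), and that the round succeeds (Step 3). We then count the queries (Step 4). By Lemma A1.1, $G$ is monotone and $1$-Lipschitz, and $K$ is a compact convex set containing $u^*$.

**Step 1.** We claim that the weights in Line 3 satisfy

$$\sum_t\theta_t\langle g_t,w_t-u\rangle\le2\sigma^2\qquad\text{for all }u\in K. \tag{12}$$

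If not, the minimax theorem gives a point $u\in K$ with $\langle g_t,w_t-u\rangle>2\sigma^2$ for every $t$. In particular, all $g_t$ are nonzero. Squaring $\|g_t-G(z_t)\|\le\|G(z_t)\|$ gives $\langle g_t,z_t-w_t\rangle\ge\frac12\|g_t\|^2$. Hence

$$\langle g_t,z_t-u\rangle>2\sigma^2+\tfrac12\|g_t\|^2\ge2\sigma\|g_t\|.$$

It follows that $\Omega_{175N}$ contains $u+S$, where $S=\{h:|\langle g_t,h\rangle|\le2\sigma\|g_t\|\text{ for all }t\}$. We bound its mass below by (11) and Šidák's inequality, and above by Grünbaum's inequality:

$$e^{-70N}\,0.95^{175N}\le\mu_\sigma(\Omega_{175N})\le(1-1/e)^{175N}.$$

This is impossible, because $0.95/(1-1/e)>1.5$ and $175\log1.5>70$.

**Step 2.** Monotonicity of $F$ and convexity of $\varphi$ give

$$\langle g_t,w_t-u^*\rangle\ge\frac{\sigma^2}{2N}\big(\varphi(w_t)-\varphi(u^*)\big).$$

By (12) at $u^*$ and Jensen's inequality, $\varphi(a)\le\varphi(u^*)+4N\le5N$. Put $\delta=2\sigma^2$. By (10), every $u\in B(a,6\sqrt{\delta N})$ satisfies $\varphi(u)\le(\sqrt5+6)^2N<70N$. This ball is therefore contained in $K$.

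**Step 3.** For $u\in K$, monotonicity of $G$ and (12) give

$$\langle G(u),a-u\rangle=\sum_t\theta_t\langle G(u),w_t-u\rangle\le\delta.$$

By Lemma A1.2, $u_N\in K$ and $\|G(u_N)\|\le2\sigma/\sqrt N$. Using (10) again,

$$\|F(u_N)\|\le2\|G(u_N)\|+\frac{\sigma^2}N\|\nabla\varphi(u_N)\|\le\frac{(4+\sqrt{140})\,\sigma}{\sqrt N}<\varepsilon.$$

**Step 4.** Now let $\sigma>0$ be arbitrary, and put $N_*=\max\{1,\,256\sigma^2/\varepsilon^2,\,\varphi_\sigma(u^*)\}$. A round with $N\ge N_*$ uses a smoothing scale of at least $\sigma$. Since $\varphi_\sigma$ is nonincreasing in $\sigma$, such a round succeeds. Round $N$ makes at most $353N$ queries, so the total is at most $4\cdot353N_*$. Thus

$$T\le C\Big(1+\frac{\sigma^2}{\varepsilon^2}+\varphi_\sigma(u^*)\Big)\qquad\text{for every }\sigma>0. \tag{13}$$

By (2), $\varphi_\sigma(u^*)\le\log(1/\mu(B(u^*,r)))+r^2/(2\sigma^2)$. Taking $\sigma^2=\varepsilon r$ proves (5). □

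## A2 PROOF OF THE GENERALIZATION RESULT

*Proof of Theorem 3.2.* We treat known moments (Step 1), a displaced solution (Step 2), and the empirical prior (Step 3). Let $s$ attain the minimum in (6). Put $\sigma^2=\varepsilon^2s$ and $\Delta=\log\det(I+\Sigma/\sigma^2)$, so that $Q=s+\Delta$. For $\mu=\mathcal N(b,S)$, a Gaussian integral gives

$$\varphi_\sigma(u)=\tfrac12\log\det(I+S/\sigma^2)+\tfrac12(u-b)^\top(S+\sigma^2I)^{-1}(u-b). \tag{14}$$

**Step 1.** For $\mu=\mathcal N(\bar u,\Sigma)$, formula (14) and the inequality $t/(1+t)\le\log(1+t)$ give

$$\mathbb E\,\varphi_\sigma(u^*)=\frac\Delta2+\frac12\sum_i\frac{\lambda_i}{\lambda_i+\sigma^2}\le\Delta.$$

Part (a) follows from (13).

**Step 2.** For any prior and any point $p$, set $\tilde\sigma^2=\sigma^2+\varepsilon\|u^*-p\|$. By Lemma A1.1,

$$\varphi_{\tilde\sigma}(u^*)\le2\varphi_{\tilde\sigma}(p)+\frac{\|u^*-p\|^2}{\tilde\sigma^2}\le2\varphi_\sigma(p)+\frac{\|u^*-p\|}\varepsilon.$$

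Applying (13) at scale $\tilde\sigma$ gives

$$T\le C\big(s+\varphi_\sigma(p)+\|u^*-p\|/\varepsilon\big). \tag{15}$$

**Step 3.** Couple the test problem with a point $p_{M+1}\sim\rho$, independently of the training data, so that $\mathbb E\|u^*-p_{M+1}\|=\mathcal W_1(\rho,\rho')$. The vectors $v_i=p_i-p_0$, for $1\le i\le M+1$, are exchangeable and satisfy $\mathbb E\,v_iv_i^\top=2\Sigma$. Write

$$v=v_{M+1},\qquad S=\frac1M\sum_{i\le M}v_iv_i^\top,\qquad S'=S+\frac{vv^\top}M,\qquad q=v^\top(S+\sigma^2I)^{-1}v.$$

Concavity of $\log\det$, together with $\log(1+at)\le a\log(1+t)$ for $a\ge1$, gives

$$\mathbb E\log\det(I+S/\sigma^2)\le2\Delta,\qquad\mathbb E\log\det(I+S'/\sigma^2)\le\tfrac{2(M+1)}M\Delta.$$

By the Sherman–Morrison formula, $v^\top(S'+\sigma^2I)^{-1}v=q/(1+q/M)\ge\frac12\min\{q,M\}$. By exchangeability,

$$\mathbb E\,v^\top(S'+\sigma^2I)^{-1}v=\tfrac M{M+1}\,\mathbb E\operatorname{tr}\big[S'(S'+\sigma^2I)^{-1}\big]\le\tfrac M{M+1}\,\mathbb E\log\det(I+S'/\sigma^2)\le2\Delta.$$

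Hence $\mathbb E\min\{q,M\}\le4\Delta$. Finally, (14) and (15) with $p=p_{M+1}$ imply

$$\min\{T,M\}\le C\Big(s+\log\det(I+S/\sigma^2)+\min\{q,M\}+\frac{\|u^*-p_{M+1}\|}\varepsilon\Big).$$

Taking expectations proves (8). □

## A3 PROOF OF THE LOWER BOUND

The distributions below do not depend on the optimizer. In each probability estimate we may therefore fix its random seed and treat it as deterministic. An optimizer that stops early is extended by arbitrary queries.

### A3.1 A Null Vector That Is Hard to Find

Fix $N\ge1$ and put $p=100(N+1)$. Let $\mathbb P_0$ be the law of a $(p-1)\times p$ matrix with independent standard Gaussian entries. Draw $A$ from the law with density

$$\frac{\det(AA^\top)}{\mathbb E_0\det(AA^\top)}$$

with respect to $\mathbb P_0$. Let $\nu$ be a unit vector in $\ker A$ with a uniformly random sign. Let $\xi^*$ be $\nu$ multiplied by an independent $\chi_p$ variable. The law of $A$ is invariant under orthogonal transformations on the right, so $\xi^*\sim\mathcal N(0,I_p)$.

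A *product query* returns $Av$ and $A^\top w$ for chosen vectors $v$ and $w$.

**Lemma A3.1.** *Every unit vector $\hat v$ computed from $N$ adaptive product queries satisfies*

$$\mathbb E\langle\hat v,\nu\rangle^2\le\frac{N+1}{p-2N}\le\frac1{98}.$$

*Proof.* By Gram–Schmidt and padding, we may assume that the left queries are orthonormal, and likewise the right queries $v_1,\dots,v_N$. From the answers choose one more orthonormal vector $v_{N+1}$ such that $\hat v\in\operatorname{span}(v_1,\dots,v_{N+1})$.

Define $\omega\in\mathbb R^p$ by letting $\langle\omega,v\rangle$ be the determinant of $A$ with the row $v^\top$ appended. Then $A\omega=0$ and $\|\omega\|^2=\det(AA^\top)$. Therefore

$$\mathbb E\langle v_t,\nu\rangle^2=\frac{\mathbb E_0\langle v_t,\omega\rangle^2}{\mathbb E_0\|\omega\|^2}. \tag{16}$$

Work under $\mathbb P_0$, and condition on the history $\mathcal H$ of the first $t-1$ queries. Let $X$ and $Y$ be the spans of the right and left queries so far, with orthogonal projections $P_X$ and $P_Y$. The history determines $v_t$, $AP_X$ and $P_YA$. The remaining block, from $X^\perp$ to $Y^\perp$, is conditionally standard Gaussian. Indeed, each query reveals one row and one column of the previous remaining block, in bases determined by the history (see also Dereziński et al., 2026b, Theorem 5.1).

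The subspace

$$E=\{e:\ e\perp v_1,\dots,v_t,\ \ P_YAe=0\}$$

is determined by $\mathcal H$ and has dimension at least $p-2N-1$. Take a unit vector $e\in E$, and extend $v_1,\dots,v_t,e$ to an orthonormal basis. Condition also on the $p-2$ columns of $A$ in this basis other than $Av_t$ and $Ae$. Let $D(z)$ be the determinant formed by those columns and $z$. It is linear in $z$, and expansion along the appended row gives

$$|\langle\omega,v_t\rangle|=|D(Ae)|,\qquad|\langle\omega,e\rangle|=|D(Av_t)|.$$

Conditionally, $Ae\sim\mathcal N(0,P_{Y^\perp})$ and $Av_t\sim\mathcal N(P_YAv_t,P_{Y^\perp})$. The two determinants thus have equal variance, and $D(Ae)$ has mean zero. It follows that

$$\mathbb E_0[\langle\omega,v_t\rangle^2\mid\mathcal H]\le\mathbb E_0[\langle\omega,e\rangle^2\mid\mathcal H].$$

Sum this over an orthonormal basis of $E$, and add the term for $v_t$ itself. We obtain $(p-2N)\,\mathbb E_0\langle\omega,v_t\rangle^2\le\mathbb E_0\|\omega\|^2$. Substituting in (16) and summing over $t\le N+1$ proves the lemma. □

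Let $A^+$ be the pseudoinverse of $A$, and let $A^+_{1\cdot}$ be its first row. Define

$$r_A(\xi)=\max\Big\{\frac{\|A\xi\|}{6\sqrt p},\ \frac{1-\xi_1}4\Big\}.$$

Let $\mathcal E$ be the event that

$$1\le\xi_1^*\le2,\quad\tfrac12\sqrt p\le\|\xi^*\|\le2\sqrt p,\quad\|A\|_{\rm op}\le3\sqrt p,\quad\|A^+\|_F\le10\sqrt p,\quad\|A^+_{1\cdot}\|\le10.$$

**Lemma A3.2.** *Let $\hat\xi$ be computed from $N$ product queries. With probability at least $1/12$, the event $\mathcal E$ holds and $r_A(\hat\xi)>10^{-3}/\sqrt p$.*

*Proof.* Multiplying a Wishart density by the determinant adds two degrees of freedom. So $AA^\top$ is a Wishart matrix of size $p-1$ with $p+2$ degrees of freedom. Consequently $\mathbb E(AA^\top)^{-1}=I/2$ (Muirhead, 1982), and

$$\Pr\big(\|A\|_{\rm op}>\sqrt{p-1}+\sqrt{p+2}+t\big)\le e^{-t^2/2}$$

(Davidson & Szarek, 2001). In particular $\mathbb E\|A^+\|_F^2\le p/2$, and orthogonal invariance gives $\mathbb E\|A^+_{1\cdot}\|^2\le1/2$.

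The first condition in $\mathcal E$ has probability greater than $0.135$. Since $p\ge200$, Gaussian concentration shows that the next two fail with total probability below $0.005$. By Markov's inequality, each of the last two fails with probability at most $0.005$. Thus $\Pr(\mathcal E)\ge0.12$.

Suppose that $\mathcal E$ holds and $r_A(\hat\xi)\le10^{-3}/\sqrt p$. Then $\hat\xi_1\ge1/2$ and $\|A\hat\xi\|\le0.006$. In the orthogonal decomposition $\hat\xi=t\nu+A^+A\hat\xi$, the second term has norm at most $0.06\sqrt p$, and its first coordinate has absolute value at most $0.06$. Since $0<\nu_1\le4/\sqrt p$, we get $t\ge0.11\sqrt p$. Hence $\langle\hat\xi/\|\hat\xi\|,\nu\rangle^2\ge1/2$. By Lemma A3.1 this has probability at most $1/49$, and $0.12-1/49>1/12$. □

For $\xi\in\mathbb R^p$ and $\eta=(\eta',\eta_p)\in\mathbb R^{p-1}\times\mathbb R$, define

$$b(\xi,\eta)=\frac{\langle\eta',A\xi\rangle}{6\sqrt p}+\frac18\Big[(\eta_p+1-\xi_1)_+^2-\eta_p^2\Big]\quad\text{on }\mathcal E, \tag{17}$$

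and set $b=0$ off $\mathcal E$. On $\mathcal E$ we have $\partial b/\partial\eta_p=\frac14\max\{1-\xi_1,-\eta_p\}$, so $\|\nabla_\eta b(\xi,\eta)\|\ge r_A(\xi)$. Each of the two summands in (17) is convex-concave with a $\frac12$-Lipschitz gradient. Both on and off $\mathcal E$, we have $\nabla b(\xi^*,0)=0$.

### A3.2 An Objective That Reveals Few Bits per Query

**Lemma A3.3.** *Let $\xi^*\sim\mathcal N(0,\operatorname{diag}(\alpha_1,\dots,\alpha_k))$, where $\alpha_1$ is the largest variance. Put $H=\lceil\log_2(1+\sqrt{\alpha_1}/\varepsilon)\rceil$ and $\Lambda=2k(H+1)$. There is a random convex function $h$, with $1$-Lipschitz gradient and minimizer $\xi^*$, that has the following property. If an optimizer queries a point with $\|\nabla h\|\le\varepsilon$ within $N$ queries with probability at least $1/2$, then*

$$\sum_{i\le k}\log(1+\alpha_i/\varepsilon^2)\le C(N+k)\log\Lambda. \tag{18}$$

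*Proof.* We construct $h$ (Step 1), describe its active pieces (Step 2), count the possible transcripts (Step 3), and apply a union bound (Step 4).

**Step 1.** Set $q=2\Lambda$, $\gamma=1/(120q)$ and $s_j=2^{j+1}\varepsilon\sqrt k/\gamma$ for $0\le j\le H$. There are $\Lambda$ indices $\iota=(i,j,o)$, consisting of a coordinate $i$, a level $j$ and a sign $o\in\{\pm1\}$. Given $\xi^*$, draw the offsets $t_\iota$ independently and uniformly from the $q$ points of

$$(s_j/q)\mathbb Z\ \cap\ [\,o\xi_i^*+s_j,\ o\xi_i^*+2s_j).$$

Define

$$\ell_\iota(\zeta)=s_j(o\zeta_i-t_\iota),\qquad g=\max\{0,\max_\iota\ell_\iota\},\qquad h(\xi)=\min_\zeta\big\{\gamma g(\zeta)+\tfrac12\|\zeta-\xi\|^2\big\}.$$

The Moreau envelope $h$ is convex and has a $1$-Lipschitz gradient. It is minimized at $\xi^*$, because $g(\xi^*)=0$. If $\zeta$ attains the minimum for a query $\xi$, then $\nabla h(\xi)=\xi-\zeta\in\gamma\,\partial g(\zeta)$. Call $\iota$ *active* at this query if $\ell_\iota(\zeta)=g(\zeta)$.

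**Step 2.** Let $D=\|\zeta-\xi^*\|_\infty$. At $\zeta$, every piece of level $j$ has value at most $s_j(D-s_j)$, and some piece of that level has value greater than $s_j(D-2s_j)$. An active level $j$ therefore satisfies $s_j\le D$. If also $j<H$, comparison with level $j+1$ gives $D\le7s_j$. So any two active scales differ by a factor of at most $7$, and

$$\|\xi-\zeta\|\le7\gamma s_j\qquad\text{for every active level }j. \tag{19}$$

If $D\ge2s_0$, then $g(\zeta)>0$, and no two active pieces use the same coordinate with opposite signs. Every subgradient of $g$ at $\zeta$ then has $\ell_1$ norm at least $s_0$, so $\|\nabla h(\xi)\|\ge\gamma s_0/\sqrt k=2\varepsilon$. Consequently,

$$\|\nabla h(\xi)\|\le\varepsilon\quad\Longrightarrow\quad\|\xi-\xi^*\|_\infty\le2s_0+\varepsilon\le3s_0. \tag{20}$$

**Step 3.** At each query, record the pairs $(\iota,t_\iota)$ that are active for the first time. Removing inactive pieces from $g$ changes neither $\zeta$ nor $g(\zeta)$. The records therefore determine all answers, and hence all queries.

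We count only records that can occur when $\|\xi^*\|_\infty\le s_H$. Since $s_H^2\ge4k\alpha_1$, this event has probability at least $3/4$.

Fix the earlier records, the resulting query $\xi$, and a nonempty set $I$ of newly active indices. We claim that $(t_\iota)_{\iota\in I}$ has at most $9q$ possible values. Choose one index $\iota=(i,j,o)\in I$.

- If $j<H$, then $0\le o\zeta_i-t_\iota\le6s_j$. By (19), $t_\iota\in[o\xi_i-7s_j,\ o\xi_i+s_j]$.
- If $j=H$, then $t_\iota\in[0,3s_H)$.

In either case $t_\iota$ has at most $9q$ possible values. Now let $\iota'\in I$ be another index, with scale $s'$. The two pieces agree at $\zeta$, so (19) gives

$$|\ell_{\iota'}(\xi)-\ell_\iota(\xi)|\le(s'+s_j)\|\xi-\zeta\|\le56\gamma s'^2.$$

Given $t_\iota$, this confines $t_{\iota'}$ to an interval of length $112\gamma s'<s'/q$. Such an interval contains at most one lattice point, which proves the claim.

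Assign weight $q^{-a}$ to a record with $a$ pairs. The possible next records have total weight at most

$$1+9q\sum_{a\ge1}(\Lambda/q)^a\le19\Lambda.$$

Give a sequence of records the product of their weights. By induction, the possible sequences of $N$ records have total weight at most $(19\Lambda)^N$.

**Step 4.** No index appears twice in a sequence. Given $\xi^*$, the probability of a fixed sequence is thus at most its weight. A successful sequence determines a point $\hat\xi$, and by (20) it can occur only if $\|\hat\xi-\xi^*\|_\infty\le3s_0$. Bounding the Gaussian density in each coordinate, we obtain

$$\frac12\le\frac14+(19\Lambda)^N\prod_{i\le k}\max\Big\{1,\frac{\alpha_i}{9s_0^2}\Big\}^{-1/2}.$$

Finally, $1+\alpha_i/\varepsilon^2\le(1+9s_0^2/\varepsilon^2)\max\{1,\alpha_i/(9s_0^2)\}$, and $s_0/\varepsilon=480\Lambda\sqrt k$. Taking logarithms proves (18). □

### A3.3 Proof of Theorem 4.1

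*Proof.* Let $T_*$ be the supremum, over task distributions with solution law $\rho$, of the infimum of $\mathbb E\,T$ over optimizers. By Theorem 3.2(a), $1\le T_*\le CQ$. It suffices to prove (9) for $T_*$. We embed independent copies of (17) in $\rho$ (Step 1), deduce the bound $V$ (Step 2), and combine it with Lemma A3.3 (Step 3).

Write $\bar u=(\bar x,\bar y)$, and let $\Sigma_x$ and $\Sigma_y$ be the covariances of $x^*$ and $y^*$. Eigenvalues with index beyond the dimension are read as zero.

**Step 1.** Put $N=\lceil50T_*\rceil$ and $p=100(N+1)$. If $\tau_{4p}(\Sigma)=0$, then $V\le4p\le CT_*$, and we proceed to Step 3. Assume otherwise.

The quantity $\tau_k(\Sigma)$ is the least mean squared distance from $u^*-\bar u$ to a subspace of dimension at most $k$. Hence $\tau_{4p}(\Sigma)\le\tau_{2p}(\Sigma_x)+\tau_{2p}(\Sigma_y)$. Replacing $f(x,y)$ by $-f(y,x)$ exchanges the players, so we may assume that the first term is the larger one. In particular, $n>2p$.

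Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $\Sigma_x$, with orthonormal eigenvectors $e_i$. Put $J=\lfloor n/(2p)\rfloor$ and $\beta_j=\alpha_{jp}$. Since $n\le4pJ$,

$$\tau_{4p}(\Sigma)\le2\tau_{2p}(\Sigma_x)\le2p\sum_{j=1}^{4J}\beta_j\le8p\sum_{j=1}^J\beta_j. \tag{21}$$

Since $n\ge2Jp$, there are orthonormal vectors $e'_1,\dots,e'_{Jp}$ such that every $\langle e'_i,y^*\rangle$ is uncorrelated with every $\langle e_l,x^*\rangle$, $l\le Jp$. These two jointly Gaussian families are then independent.

Discard the indices $j\le J$ with $\beta_j=0$. For the others, define

$$\xi^j(x)=\Big(\frac{\langle e_i,x-\bar x\rangle}{\sqrt{\alpha_i}}\Big)_{(j-1)p<i\le jp},\qquad\eta^j(y)=\Big(\frac{\langle e'_i,y-y^*\rangle}{\sqrt{\beta_j}}\Big)_{(j-1)p<i\le jp}.$$

The vectors $\xi^j(x^*)$ are independent standard Gaussians. Given $u^*\sim\rho$, draw matrices $A_j$ independently, each from the conditional law of $A$ in Section A3.1 given $\xi^*=\xi^j(x^*)$. Let $\mathcal E_j$ and $b_j$ be the corresponding events and functions. Set

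$$f(x,y)=\sum_j\beta_j\,b_j\big(\xi^j(x),\eta^j(y)\big).$$

This function is convex-concave, and $u^*$ is a saddle point. Its gradient is $1$-Lipschitz, because each $\beta_jb_j(\cdot/\sqrt{\beta_j})$ has this property and the affine map $(x,y)\mapsto(\sqrt{\beta_j}\,\xi^j,\sqrt{\beta_j}\,\eta^j)_j$ is nonexpansive. Moreover,

$$\|F\|^2\ge\|\nabla_yf\|^2=\sum_j\beta_j\|\nabla_\eta b_j\|^2. \tag{22}$$

**Step 2.** Let $\hat u$ have the smallest residual among the first $N$ queries of an optimizer. Fix $j$. Condition on the other pairs $(A_l,\xi^l(x^*))$ and on the numbers $\langle e'_i,y^*\rangle$. These are independent of $(A_j,\xi^j(x^*))$.

Simulate the optimizer with formula (17) in block $j$, whether or not $\mathcal E_j$ holds. The simulation uses one product query to $A_j$ per step, and it agrees with the true run on $\mathcal E_j$. By Lemma A3.2, with probability at least $1/12$ we have $\|\nabla_\eta b_j\|^2\ge10^{-6}/p$ at $\hat u$.

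Consider the fraction of blocks, weighted by $\beta_j$, in which this inequality holds. It lies in $[0,1]$ and has mean at least $1/12$. It is therefore at least $1/24$ with probability at least $1/24$. On that event, (21) and (22) give

$$\|F(\hat u)\|\ge10^{-5}\,\frac{\sqrt{\tau_{4p}(\Sigma)}}p.$$

On the other hand, some optimizer has $\mathbb E\,T\le2T_*$ on this distribution. For that optimizer, $\Pr(\|F(\hat u)\|>\varepsilon)=\Pr(T>N)\le1/25$. Hence $\sqrt{\tau_{4p}(\Sigma)}\le10^5p\,\varepsilon$, and

$$V\le(4+10^5)\,p\le CT_*. \tag{23}$$

**Step 3.** Put $k=\lceil V\rceil$. The minimizing index in the definition of $V$ is at most $k$, so $\tau_k(\Sigma)\le\varepsilon^2k^2$. Choosing $s=k$ in (6) gives

$$Q\le2k+\sum_{i\le k}\log(1+\lambda_i/\varepsilon^2). \tag{24}$$

Apply Lemma A3.3 to the leading $\min\{k,n\}$ eigencoordinates of $x^*-\bar x$, and let $f$ be $h$ evaluated at the same coordinates of $x-\bar x$. This defines a task distribution with solution law $\rho$. Some optimizer solves it within $\lceil4T_*\rceil$ queries with probability at least $1/2$.

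For all $s\ge1$, we have $\log(1+\lambda_1/\varepsilon^2)\le s+\log(1+\lambda_1/(\varepsilon^2s))$. Since $\alpha_1\le\lambda_1$, this gives $H\le CQ$. Also $k\le CT_*\le CQ$, so $\Lambda\le CQ^2$. Thus (18) yields

$$\sum_{i\le k}\log(1+\alpha_i/\varepsilon^2)\le CT_*\log2Q.$$

Using $-h$ as a function of $y$ gives the same bound for the eigenvalues of $\Sigma_y$. Since $\Sigma\preceq2\operatorname{diag}(\Sigma_x,\Sigma_y)$, the sum in (24) is at most twice the total of these two sums. Therefore $Q\le CT_*\log2Q$. Together with (23), this proves the theorem. □

## A4 DETAILS ON THE RATES AND COMPARISONS

**Proof of (7).** Rescale so that $L/\varepsilon=1$, and omit zero eigenvalues. By Cover & Thomas (2006, Chapter 10),

$$\mathsf R(D)=\min\Big\{\tfrac12\sum_i\log\frac{\lambda_i}{D_i}:\ 0<D_i\le\lambda_i,\ \sum_iD_i\le D\Big\}.$$

Write $\sqrt D=\inf_{s>0}\frac12(s+D/s)$. For fixed $s$ the best choice is $D_i=\min\{\lambda_i,s\}$, so

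$$\inf_D\{\mathsf R(D)+\sqrt D\}=\tfrac12\inf_{s>0}\Big\{s+\sum_i\psi(\lambda_i/s)\Big\},$$

where $\psi(t)=t$ for $t\le1$ and $\psi(t)=1+\log t$ for $t>1$. We have $\log(1+t)\le\psi(t)\le2\log(1+t)$. Allowing all $s>0$ in (6) lowers the value by at most $1$. These two facts give (7). □

**Table 1.** In the first row, $s=\kappa$ gives $Q\le2\kappa$. Since $\tau_k\ge R^2/2$ for $k\le n$, we have $V\ge\min\{n,\kappa/\sqrt2\}$.

In the second row, put $s=\kappa^{1/(1+\beta)}$. Then

$$Q\le s+\sum_i\log\big(1+(s/i)^{1+2\beta}\big)\le s\Big(1+\int_0^\infty\log(1+t^{-1-2\beta})\,dt\Big),$$

and the integral is finite. For $k\le s\le n$ we have $\tau_k\ge R^2k(2k)^{-1-2\beta}\ge2^{-1-2\beta}R^2s^{-2\beta}$. Hence $V\ge2^{-1/2-\beta}s$.

In the third row, $s=1$ gives $Q\le C\log^2\kappa$. Conversely, either $s\ge\kappa$, or each term of (6) with $i\le\frac12\log\kappa$ is at least $\frac12\log\kappa$. Hence $Q\ge c\log^2\kappa$.

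Theorems 3.2(a) and 4.1 now give all three entries.

**Proof of Corollary 4.2.** Use $A$, $\xi^*$ and $\mathcal E$ from Section A3.1, and put $\vartheta=R/(2p)$. On $\mathcal E$, define

$$f(x,y)=L\Big[\frac{\langle y',Ax\rangle}{6\sqrt p}+\frac{y_p(\vartheta-x_1)}4\Big],\qquad y=(y',y_p),$$

and set $f=0$ otherwise. The associated operator is $L$-Lipschitz. On $\mathcal E$, the point $x^\circ=\vartheta\xi^*/\xi_1^*$ satisfies $\|x^\circ\|_1\le2p\vartheta=R$ and $f(x^\circ,\cdot)=0$. The gap of an output $(\hat x,\hat y)$ is therefore at least

$$\max_{\|y\|_1\le R}f(\hat x,y)\ge\frac R{\sqrt p}\,\|\nabla_yf(\hat x,\hat y)\|\ge\frac{LR\vartheta}{\sqrt p}\,r_A(\hat x/\vartheta).$$

On $\mathcal E$, each query can be answered from one product query. By Lemma A3.2, the gap is at least $10^{-3}LR^2/(2p^2)$ with probability at least $1/12$. □
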